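# A Speed Limit for the Learning Rate: When Hedge Has Last-iterate Convergence against Best Responses in Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DTHBR paradigm of Guo and Mu runs Hedge against a best-responding opponent and repeatedly halves the learning rate. We ask which learning-rate schedules make the learner's stage strategies converge in this system. For Hedge, and for Follow the Regularized Leader with any continuous strictly concave regularizer on the simplex, we prove that exploitability tends to zero in every finite zero-sum game if and only if $\eta_t\to0$ and the relative change of $\eta_t$ over the next $1/\eta_t$ stages tends to zero. If the schedule is also nonincreasing, Hedge converges to the optimal strategy of maximum entropy. We then fix a game in which the learner has a fully mixed optimal strategy or the opponent has a unique optimal strategy. For Hedge with nonincreasing vanishing rates, we obtain a necessary and sufficient condition in terms of a speed limit on $1/\eta_t$, given by a linear program. Under a mild growth condition, the backlog accumulated above this limit bounds the rescaled running error from both sides. As a consequence, the full sequence generated by DTHBR fails to converge to equilibrium whenever the maximum-entropy optimal strategy is not uniform on its support. Spreading out each halving restores convergence in every game.

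**Key Words:** Last-iterate convergence, Hedge algorithm, Best response, Learning-rate schedule, Maximum entropy

## 1 Introduction

A classical way to approximate a Nash equilibrium (NE) of a zero-sum game is to run Hedge for one player and answer each stage strategy with a best response [10]. With a varying learning rate, this is an instance of dual averaging [18]. Time averages are insensitive to the schedule: the usual regret bound makes them approach the NE set whenever $\eta_t$ decreases to zero and $t\eta_t\to\infty$.

The stage strategies are more delicate. In self-play, their convergence is usually obtained through optimism [6, 19]. Against a best responder, there are guarantees for a randomly chosen iterate or the best iterate [14, 15]. An opponent who knows an equilibrium can also steer the learner's last iterate to optimality [7].

The closest work concerns the Hedge-myopic system, in which plain Hedge meets plain best responses. Guo, Mu and Yang [13] proved eventual periodicity at a small constant rate for rational games with a unique interior NE and a nonsingularity condition. Without rationality, Guo and Mu [12] stated an eventual $O(\eta)$ bound on the Kullback–Leibler (KL) divergence from the NE strategy. They proposed to deduce last-iterate convergence by halving $\eta$ repeatedly, which is their DTHBR paradigm.

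In that paradigm, the current rate multiplies the *entire* payoff history. This distinguishes it from mirror descent, where the rate multiplies only the newest payoff [9]. Lowering the rate therefore pushes the learner towards the uniform strategy, and the opponent needs time to push back. This raises the question we study: **how fast may the learning rate fall?**

We give three answers.

1. Theorem 1 characterizes the schedules, monotone or not, that work in every game. The condition does not depend on the regularizer.
2. Theorem 2 characterizes the nonincreasing vanishing schedules that work for Hedge in a given game. It needs an assumption on the game that is weaker than those of [12, 13], and we show that the assumption cannot be dropped.
3. Theorem 3 gives matching upper and lower error bounds in the same setting, with a growth condition when the limit is on the boundary. Schedules that respect the speed limit have KL divergence $O(\eta_t^2)$.

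We know of no earlier necessary and sufficient condition on the schedule for this system. Several ingredients are classical. The condition in Theorem 1 is a discrete form of *self-neglect*, from Beurling's Tauberian theory [2, §2.11]. Our speed limit is an exact-regularization threshold in the sense of [16], and what is new is its role in the dynamics. Our gap function is built from the Fenchel coupling [17]. Lemma 3 is a variant, with an angular tolerance, of the boundedness principle behind perceptron cycling [3] and error diffusion [1]. Convex sets adapted to finitely many directions also appear in [8].

**Paper Organization:** Section 2 describes the game and the dynamics. Section 3 states and proves the theorems and applies them to DTHBR. Section 4 works out examples, and Section 5 lists the remaining questions.

## 2 Preliminary

### 2.1 Zero-sum game

Player X chooses a row in $\mathcal I=\{1,\dots,n\}$ and maximizes. Player Y chooses a column in a finite set $\mathcal J$ and minimizes. The payoff matrix $A$ has columns $a_j$. We write $\Delta=\Delta(\mathcal I)$ for the simplex, $|\cdot|$ for the Euclidean norm, and $D=\max_j|a_j|$.

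Subtracting a constant from all entries does not affect the dynamics below, so we assume that the value of the game is $0$. Put
$$f(x)=\min_j\langle x,a_j\rangle\le0,\qquad X^*=\{x\in\Delta:f(x)=0\}.$$
Then $-f(x)$ is the exploitability of $x$, and $X^*$ is the set of optimal (NE) strategies of Player X.

### 2.2 Hedge with a varying learning rate

Let $H$ be continuous and strictly concave on $\Delta$, and define
$$q(\theta)=\arg\max_{x\in\Delta}\{\langle x,\theta\rangle+H(x)\}.$$
A *schedule* is a positive sequence $(\eta_t)$, and $\beta_t=1/\eta_t$ is its *temperature*. A *play* is a sequence satisfying
$$z_t=\sum_{\tau<t}Ay_\tau,\qquad x_t=q(z_t/\beta_t),\qquad y_t\in\arg\min_{y\in\Delta(\mathcal J)}\langle x_t,Ay\rangle .\tag{1}$$
Ties may be broken arbitrarily. This is Follow the Regularized Leader against best responses. Hedge is the case $H(x)=-\sum_ix_i\ln x_i$, where $x_{t,i}\propto\exp(\eta_tz_{t,i})$.

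Let $x^\circ$ be the maximizer of $H$ over $X^*$. Put $h=H-H(x^\circ)$ and $R=\max H-\min H$. Then $|h|\le R$ on $\Delta$ and $h\le0$ on $X^*$. For every $p\in X^*$, the sequence $\langle p,z_t\rangle$ is nonnegative and nondecreasing.

## 3 Learning Rates with Last-iterate Convergence

The first theorem needs no assumption on the equilibria.

**Theorem 1.** *Fix $n\ge2$, a continuous strictly concave $H$, and a schedule. The following are equivalent.*

*(i) In every game with $n$ rows, every play satisfies $f(x_t)\to0$.*

*(ii) The schedule satisfies*
$$\eta_t\to0\qquad\text{and}\qquad\max_{t\le s\le t+\lceil1/\eta_t\rceil}\left|\frac{\eta_s}{\eta_t}-1\right|\to0.\tag{2}$$

*If (2) holds and the schedule is nonincreasing, then $x_t\to x^\circ$ in every game and every play.*

Condition (2) holds whenever $\beta_t\to\infty$ and $\beta_{t+1}-\beta_t\to0$. It therefore allows arbitrarily slow decay of $\eta_t$.

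For the next two theorems, let $H$ be the entropy and fix the game. Let $S$ be the support of $x^\circ$. Every optimal strategy of Player X is supported in $S$, since otherwise mixing a little of it into $x^\circ$ would increase the entropy. A superscript $S$ denotes restriction to these rows. Define $g\in\mathbb R^S$ by $g_i=\ln x_i^\circ+H(x^\circ)$, and define the **speed limit**
$$\kappa=\sup\{\lambda\ge0:\ A^Sy=\lambda g\text{ for some }y\in\Delta(\mathcal J)\}.\tag{3}$$
Lemma 2 below shows that $\kappa>0$, and that $\kappa=\infty$ exactly when $x^\circ$ is uniform on $S$. The **backlog** of a nonincreasing schedule is
$$Q_t=\max_{1\le s\le t}\{\beta_t-\beta_s-\kappa(t-s)\},$$
with $Q_t=0$ if $\kappa=\infty$. It is the length of a queue that receives the temperature increments and is served at rate $\kappa$.

**Assumption 1:** Every optimal strategy $y$ of Player Y satisfies $(Ay)_i<0$ for all $i\notin S$.

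This is vacuous if Player X has some fully mixed optimal strategy. It also holds if Player Y has a unique optimal strategy, because strict complementarity [11] always provides one optimal $y$ with these strict inequalities.

**Theorem 2.** *Let Player X use Hedge with a nonincreasing schedule $\eta_t\to0$. Consider the condition*
$$Q_t=o(\beta_t),\qquad\text{and, if }S\ne\mathcal I,\quad\beta_t=o(t).\tag{4}$$

*(a) In any game, if some play satisfies $f(x_t)\to0$, then (4) holds.*

*(b) Under Assumption 1, if (4) holds, then every play satisfies $x_t\to x^\circ$.*

**Theorem 3.** *Assume the hypotheses of Theorem 2(b). If $S\ne\mathcal I$, assume also that $\beta_t=o(t/\ln t)$. There is a constant $C$, depending only on the game, such that every play satisfies*
$$\frac1C\max_{s\le t}Q_s-O(1)\ \le\ \max_{s\le t}\frac{|x_s-x^\circ|}{\eta_s}\ \le\ C\max_{s\le t}Q_s+O(1).$$
*The $O(1)$ terms may depend on the game, the schedule and the play. In particular, $|x_t-x^\circ|=O(\eta_t)$ if and only if the backlog is bounded, and in that case $D_{KL}(x^\circ\|x_t)=O(\eta_t^2)$.*

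**Remark.** The critical speed $\beta_{t+1}-\beta_t=\kappa$ is allowed. The main obstacle in the proofs is that the usual regret analysis accumulates an error of order $\sum_{s\le t}\eta_s$, which can be much larger than $\beta_t$. We avoid this error by flattening the potential near $X^*$.

### 3.1 A flattened potential

In this subsection $H$ is general. For $b>0$ define
$$F(z,b)=\max_{x\in\Delta}\{\langle x,z\rangle+bh(x)\},\qquad G(z,b)=\max_{x\in X^*}\{\langle x,z\rangle+bh(x)\},$$
and put $d(\theta)=F(\theta,1)-G(\theta,1)\ge0$. If $p$ attains the maximum in $F(z',b')$, then
$$F(z',b')-F(z,b)\le\langle p,z'-z\rangle+(b'-b)h(p).\tag{5}$$
The same inequality holds for $G$.

**Lemma 1.**

*(a) There is a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, such that for all $\theta$ and all $p\in\Delta$,*
$$F(\theta,1)-\langle p,\theta\rangle-h(p)\le\rho\quad\Longrightarrow\quad|p-q(\theta)|\le\omega(\rho).$$

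*(b) As $(r,w)\to(1,0)$, we have $q(r\theta+w)-q(\theta)\to0$ uniformly in $\theta$.*

*(c) For any sequence $\theta_k$, we have $d(\theta_k)\to0$ if and only if $f(q(\theta_k))\to0$. Hence for each $\rho>0$ there is $\chi(\rho)>0$ such that $d(\theta)\ge\rho$ implies $f(q(\theta))\le-\chi(\rho)$.*

*Proof.* (a) Comparing the maximizer $q=q(\theta)$ with $(p+q)/2$ gives
$$H\Big(\frac{p+q}2\Big)-\frac{H(p)+H(q)}2\le\frac\rho2 .$$
By compactness and strict concavity, the left side is bounded away from zero when $|p-q|$ is.

(b) The point $q(r\theta+w)$ maximizes $\langle x,\theta\rangle+(\langle x,w\rangle+h(x))/r$. This function differs from $\langle x,\theta\rangle+h(x)$ by $o(1)$, uniformly in $x$ and $\theta$. Apply (a).

(c) The forward implication follows from (a). For the converse, pass to a subsequence with $q_k=q(\theta_k)\to p\in X^*$. For large $k$, the point $2q_k-p$ belongs to $\Delta$. Optimality of $q_k$ then gives
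$$\langle q_k-p,\theta_k\rangle\le h(q_k)-h(2q_k-p)\to0.$$
Hence $0\le d(\theta_k)\le\langle q_k-p,\theta_k\rangle+h(q_k)-h(p)\le o(1)$. ∎

**Proposition 1.** *Let $b_t>0$ be nondecreasing and unbounded, and put $\lambda_t=b_{t+1}-b_t$. Let $y_t\in\Delta(\mathcal J)$, $z_t=\sum_{\tau<t}Ay_\tau$ and $u_t=q(z_t/b_t)$. Suppose that*

*(P1) $\max_{j\in\operatorname{supp}y_t}\langle u_t,a_j\rangle-f(u_t)\to0$;*

*(P2) for every $\sigma>0$, $\ \limsup_t\,[f(u_{t+1})+\lambda_t(h(u_{t+1})-\sigma)]\le0$.*

*Then $u_t\to x^\circ$.*

*Proof.* Let $J^*$ be the set of columns $j$ with $\langle p,a_j\rangle=0$ for all $p\in X^*$. By averaging optimal strategies, choose $x^+\in X^*$ and $\gamma>0$ with $\langle x^+,a_j\rangle\ge\gamma$ for all $j\notin J^*$.

Fix $\sigma\in(0,1)$. Choose $\rho\in(0,\sigma]$ so small that $D\omega(\rho)<\sigma\gamma$, and that $|H(x)-H(p)|\le\sigma$ whenever $|x-p|\le\omega(\rho)$. Define
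$$W(z,b)=\max\{F(z,b),\,G(z,b)+\rho b\}-\sigma\langle x^+,z\rangle .$$
Split its increment into
$$\alpha_t=W(z_{t+1},b_t)-W(z_t,b_t),\qquad\alpha_t'=W(z_{t+1},b_{t+1})-W(z_{t+1},b_t).$$
We bound each part by applying (5) to a branch of the maximum that is active at the new point.

*The payoff step.* Let $u_t'=q(z_{t+1}/b_t)$. By Lemma 1(b), (P1) also holds with $u_t'$ in place of $u_t$. Call $t$ *far* if $d(z_{t+1}/b_t)>\rho$, and *near* otherwise.

At a far stage the first branch is active. Since $\langle x^+,Ay_t\rangle\ge0$,
$$\alpha_t\le\langle u_t',Ay_t\rangle=f(u_t')+o(1),\qquad f(u_t')\le-\chi(\rho).\tag{6}$$

At a near stage the second branch is active. Its maximizer $p\in X^*$ satisfies $|p-u_t'|\le\omega(\rho)$, so $h(u_t')\le\sigma$. Moreover,
$$\alpha_t\le\sum_jy_{t,j}\langle p-\sigma x^+,a_j\rangle .$$
The inner product vanishes for $j\in J^*$. For every other $j$ in the support of $y_t$, it is at most $f(u_t')+o(1)+D\omega(\rho)-\sigma\gamma$, which is eventually negative. Thus $\alpha_t\le0$ for all large $t$, near or far.

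*The temperature step.* Since $h\le0$ on $X^*$, we have
$$\alpha_t'\le\lambda_t\max\{h(u_{t+1}),\rho\}.$$

We claim that $\alpha_t+\alpha_t'\le2\sigma\lambda_t$ for all large $t$. This is now clear when $h(u_{t+1})\le2\sigma$. Along the remaining stages, write $h_t=h(u_{t+1})\in(2\sigma,R]$. Condition (P2) gives
$$\lambda_t(h_t-\sigma)\le-f(u_{t+1})+o(1).$$
Hence $\lambda_t$ is bounded along these stages, and $u_{t+1}-u_t'\to0$ by Lemma 1(b). So eventually $h(u_t')>\sigma$, and these stages are far. Using (6) and $h_t-2\sigma\le(1-\sigma/R)(h_t-\sigma)$, we obtain
$$\alpha_t+\alpha_t'-2\sigma\lambda_t\le f(u_{t+1})+\lambda_t(h_t-2\sigma)+o(1)\le\frac\sigma Rf(u_{t+1})+o(1)\le-\frac{\sigma\chi(\rho)}R+o(1).$$
This proves the claim.

Summing gives $\limsup W(z_t,b_t)/b_t\le2\sigma$. Since $\langle x^+,z\rangle\le F(z,b)+Rb$, we have $W\ge(1-\sigma)F-\sigma Rb$. Letting $\sigma\to0$ yields $\limsup F(z_t/b_t,1)\le0$. Finally, $\langle x^\circ,z_t\rangle\ge0$ and $h(x^\circ)=0$, so Lemma 1(a) with $p=x^\circ$ gives $u_t\to x^\circ$. ∎

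**Corollary 1.** *If $\eta_t$ is nonincreasing and tends to zero, then any play with $f(x_t)\to0$ satisfies $x_t\to x^\circ$.*

*Proof.* Take $b_t=\beta_t$. Condition (P1) holds exactly, and (P2) holds because $\limsup h(x_t)\le0$. ∎

### 3.2 Proof of Theorem 1

**Sufficiency.** Assume (2). Fix $L>0$, and consider the window from $t$ to $t'=t+\lceil L\beta_t\rceil$. Applying (2) a bounded number of times shows that $\beta_s/\beta_t\to1$ uniformly on the window as $t\to\infty$.

On this window put $\theta_s=z_s/\beta_t$. By Lemma 1(b), both $q(\theta_s)$ and $q(\theta_{s+1})$ equal $x_s+o(1)$, uniformly. Hence (5) gives
$$F(z_{s+1},\beta_t)-F(z_s,\beta_t)\le f(q(\theta_{s+1}))+o(1)=f(x_s)+o(1).\tag{7}$$

We first show that $\limsup f(x_t)=0$. Otherwise $f(x_s)\le-c<0$ for all large $s$. Taking $L=1$ and summing (7), we get
$$F(z_{t'},\beta_{t'})-F(z_t,\beta_t)\le(-c+o(1))\lceil\beta_t\rceil+R|\beta_{t'}-\beta_t|\le-1$$
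for all large $t$. Iterating contradicts $F(z_t,\beta_t)\ge\langle x^\circ,z_t\rangle\ge0$.

Now fix $\rho>0$. By Lemma 1(b) and (c), there is $\rho'\in(0,\rho)$ such that $d(\theta)\le\rho'$ and $|r-1|\le\rho'$ imply $d(r\theta)\le\rho$. Take $L=2\rho/\chi(\rho')$. Since $G(z_s,\beta_t)$ is nondecreasing in $s$, (7) shows that on every sufficiently late window
$$d(\theta_{s+1})\le\max\Big\{\rho',\ d(\theta_s)-\frac{\chi(\rho')}{2\beta_t}\Big\}.\tag{8}$$

Suppose that such a window starts with $d(z_t/\beta_t)\le\rho$. Then $d(\theta_s)\le\rho$ throughout the window, and $d(\theta_{t'})\le\rho'$. It follows that $d(z_{t'}/\beta_{t'})\le\rho$, so the next window starts in the same way.

Arbitrarily late starting times of this kind exist, by $\limsup f(x_t)=0$ and Lemma 1(c). Therefore $\limsup_s\operatorname{dist}(x_s,X^*)\le\omega(\rho)$. Letting $\rho\to0$ proves (i). The last assertion of the theorem follows from Corollary 1.

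**Necessity.** A concave function is differentiable on a dense subset of the interior of its domain, and supergradients at points approaching such a point converge to its gradient [20, Theorem 25.5 and Corollary 24.5.1]. Working in the affine hull of $\Delta$, choose an interior point $p\ne q(0)$ at which $H$ is differentiable. Then $K=|\nabla H(p)|>0$.

Let $v_1,\dots,v_{n-1}$ be an orthonormal basis of $\mathbf 1^\perp$. For $c>0$, consider the game with columns
$$\pm c\,(v_k-\langle p,v_k\rangle\mathbf 1),\qquad k=1,\dots,n-1.$$
Here $f(x)=-c\max_k|\langle x-p,v_k\rangle|$, so $X^*=\{p\}$.

Let Player Y use pure best responses, and let $\hat z_t$ be the projection of $z_t$ onto $\mathbf 1^\perp$. This vector lies in the lattice generated by the $cv_k$ and moves by steps of length $c$. Moreover, $-\hat z_t/\beta_t$ is a supergradient of $H$ at $x_t$. By (i) we have $x_t\to p$, and hence
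$$|\hat z_t|=(K+o(1))\beta_t.$$

In particular $\hat z_t\ne0$ eventually, so $|\hat z_t|\ge c$ and $\liminf\beta_t\ge c/K$. The schedule does not depend on $c$, so $\beta_t\to\infty$. Next, $\big||\hat z_s|-|\hat z_t|\big|\le c(s-t)$ gives
$$\limsup_t\ \max_{t\le s\le t+\lceil\beta_t\rceil}|\beta_s/\beta_t-1|\le c/K.$$
Letting $c\to0$ proves (2). ∎

### 3.3 Proof of Theorem 2

From now on $H$ is the entropy.

**Lemma 2.** *Every finite $\lambda\in[0,\kappa]$ is feasible in (3) and satisfies $f+\lambda h\le0$ on $\Delta(S)$. If $g=0$, then $\kappa=\infty$. If $g\neq0$, then $0<\kappa<\infty$, and there is $w\in\mathbb R^S$ with $\langle w,g\rangle=1$ and $\langle w,a_j^S\rangle\le\kappa$ for all $j$.*

*Proof.* An optimal strategy $y^*$ satisfies $A^Sy^*=0$. Hence the feasible values in (3) form a closed interval containing $0$, and this interval is bounded exactly when $g\ne0$. If $A^Sy=\lambda g$ and $x\in\Delta(S)$, then Gibbs' inequality gives
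$$f(x)\le\lambda\langle x,g\rangle\le-\lambda h(x).$$

The point $x^\circ$ maximizes the entropy on $\Delta(S)$ subject to the linear constraints $\langle x,a_j\rangle\ge0$. The optimality conditions provide $\mu\ge0$ such that $A^S\mu-\ln x^\circ$ is a constant vector and $\langle x^\circ,A^S\mu\rangle=0$. Pairing with $x^\circ$ identifies the constant as $H(x^\circ)$, so $A^S\mu=g$.

If $g\ne0$, it follows that $\kappa>0$ and
$$1/\kappa=\min\Big\{\sum_j\mu_j:\mu\ge0,\ A^S\mu=g\Big\}=\max\{\langle w',g\rangle:\langle w',a_j^S\rangle\le1\ \forall j\},$$
by linear programming duality. Take $w=\kappa w'$ for an optimal $w'$. ∎

Let $J^\circ=\{j:\langle x^\circ,a_j\rangle=0\}$ and $V=\{\xi\in\mathbb R^S:\langle x^\circ,\xi\rangle=0\}$. Define
$$e_t=z_t^S-\langle x^\circ,z_t\rangle\mathbf 1-\beta_tg\in V.$$
Let $\hat x_t$ be $x_t$ conditioned on $S$. Then $\hat x_t=\psi(e_t/\beta_t)$, where $\psi(\xi)_i\propto x_i^\circ\exp(\xi_i)$. The map $\psi$ is a diffeomorphism from $V$ onto the relative interior of $\Delta(S)$, and
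$$\psi(\xi)_i=x_i^\circ(1+\xi_i)+O(|\xi|^2).\tag{9}$$

**Part (a).** By Corollary 1, $x_t\to x^\circ$, and hence $e_t=o(\beta_t)$. For large $t$, every column outside $J^\circ$ has $\langle x_t,a_j\rangle>0$ and is not a best response. Thus $\langle x^\circ,z_t\rangle$ is eventually constant.

If $\kappa=\infty$, then $Q_t=0$. Otherwise Lemma 2 gives $\langle w,z_t^S-z_s^S\rangle\le\kappa(t-s)$ for $s\le t$. Substituting the definition of $e_t$, we obtain
$$Q_t\le2|w|\max_{s\le t}|e_s|+O(1).\tag{10}$$
Since $\beta_t$ is nondecreasing and unbounded, $Q_t=o(\beta_t)$.

Finally, if $i\notin S$ and $k\in S$, then $\exp(-2Dt/\beta_t)\le x_{t,i}/x_{t,k}\to0$. This forces $\beta_t=o(t)$.

**Part (b).** We first control the rows outside $S$, if there are any. The function $\Lambda(z,\beta)=\beta\ln\big(\frac1n\sum_i\exp(z_i/\beta)\big)$ is nonincreasing in $\beta$. Hoeffding's lemma [5, Lemma A.1] gives
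$$\Lambda(z_{t+1},\beta_t)-\Lambda(z_t,\beta_t)\le f(x_t)+\frac{D^2}{2\beta_t}.$$
Therefore
$$\max_iz_{t,i}\le\beta_t\ln n+\frac{D^2}2\sum_{s<t}\eta_s=o(t).$$
So every limit point of the average strategy of Player Y is optimal. By Assumption 1 and compactness, there is $c>0$ with $z_{t,i}\le-ct$ for all $i\notin S$ and all large $t$. As $\max_kz_{t,k}\ge\langle x^\circ,z_t\rangle\ge0$, we get
$$x_{t,i}\le\exp(-ct/\beta_t)\qquad(i\notin S).\tag{11}$$
Thus $x_t-\hat x_t\to0$.

Now put $b_t=\beta_t-Q_t$. Then $b_1=\beta_1$ and $b_{t+1}=\min\{b_t+\kappa,\beta_{t+1}\}$. Hence
$$0\le b_{t+1}-b_t\le\kappa,\qquad b_t/\beta_t\to1.$$
Apply Proposition 1 with these $b_t$ to the game $A^S$, which has value $0$ and the same $X^*$ and $x^\circ$. Lemma 1(b) gives $u_t-\hat x_t\to0$, so $u_t-x_t\to0$ and (P1) holds. Lemma 2 gives (P2). Therefore $u_t\to x^\circ$, and so $x_t\to x^\circ$. ∎

### 3.4 Proof of Theorem 3

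At the critical speed there is no spare drift to absorb second-order errors. We therefore use a norm that does not increase at all.

**Lemma 3.** *Let $Z$ be a finite subset of a Euclidean space with inner product $[\cdot,\cdot]$ and norm $\|\cdot\|$. There are $\varepsilon>0$ and a norm $N$, with $\|\cdot\|\le N\le2\|\cdot\|$, having the following property. If $\zeta\in Z$ and $[\xi,\zeta]<\varepsilon\|\xi\|$ at every point $\xi$ of the segment from $\xi_0$ to $\xi_0+\zeta$, then $N(\xi_0+\zeta)\le N(\xi_0)$.*

*Proof.* We may assume that the dimension $r$ is positive. Let $U$ range over the subspaces spanned by subsets of $Z$, including $\{0\}$. Let $P_U$ be the orthogonal projection onto $U^\perp$. Let $M$ bound all $\|\zeta\|$, and let $\ell>0$ be a lower bound for all nonzero $\|P_U\zeta\|$.

Working downwards, choose $\frac12=s_r>\dots>s_1>s_0=0$ so that
$$\varepsilon:=\min_{0\le k<r}\Big\{\ell\sqrt{s_{k+1}^2-s_k^2}-Ms_k\Big\}>0.$$
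Define
$$N(\xi)=\max_U\frac{\|P_U\xi\|}{\sqrt{1-s_{\dim U}^2}}.$$
This is a norm with the stated bounds.

Suppose that $[\xi,\zeta]<\varepsilon\|\xi\|$. Then $\xi\neq0$, and we may scale so that $N(\xi)=1$. Let $U$, of dimension $k$, attain the maximum. Then $\|P_U\xi\|^2=1-s_k^2$ and $\|\xi\|\le1$, so $\|\xi-P_U\xi\|\le s_k$.

Suppose that $[P_U\xi,\zeta]>0$. Then $\zeta\notin U$, and with $U'=U+\mathbb R\zeta$ we have
$$\frac{[P_U\xi,\zeta]^2}{\|P_U\zeta\|^2}=\|P_U\xi\|^2-\|P_{U'}\xi\|^2\ge s_{k+1}^2-s_k^2.$$
It follows that $[\xi,\zeta]\ge\ell\sqrt{s_{k+1}^2-s_k^2}-Ms_k\ge\varepsilon\ge\varepsilon\|\xi\|$, a contradiction.

Hence every active term of $N$ has nonpositive derivative in the direction $\zeta$. The right derivative of $N$ is therefore nonpositive along the whole segment. ∎

*Proof of Theorem 3.* By Theorem 2, $x_t\to x^\circ$. So $e_t=o(\beta_t)$, and $y_t$ is supported in $J^\circ$ for large $t$. By (11) and the growth assumption, $|x_t-\hat x_t|=o(\eta_t^2)$.

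Together with (9), this shows that for large $t$, $\beta_t|x_t-x^\circ|$ lies between two positive game-dependent multiples of $|e_t|$, up to an additive $o(1)$. The lower bound now follows from (10). It is trivial when $\kappa=\infty$.

For the upper bound, equip $V$ with $[\xi,\zeta]=\sum_{i\in S}x_i^\circ\xi_i\zeta_i$. Apply Lemma 3 to
$$Z=\{a_j^S-a_k^S:j,k\in J^\circ\}\subset V,$$
and put $\xi_t=e_t+Q_tg$.

With $b_t=\beta_t-Q_t$ as before, Lemma 2 provides $y_t'\in\Delta(\mathcal J)$ such that $A^Sy_t'=(b_{t+1}-b_t)g$. Since $\langle x^\circ,g\rangle=0$, this strategy is supported in $J^\circ$. For large $t$,
$$\xi_{t+1}=\xi_t+A^S(y_t-y_t').$$
Thus $\xi_{t+1}$ is a convex combination of points $\xi_t+\zeta$, where $\zeta=a_j^S-a_k^S\in Z$ and $j$ is a best response to $x_t$.

Multiply the inequality $\langle x_t,a_j-a_k\rangle\le0$ by $\beta_t$ and use (9). This gives $[e_t,\zeta]\le o(1)\,\|e_t\|+o(1)$. Hence, for large $t$,
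$$[\xi_t,\zeta]\le\frac\varepsilon2\|\xi_t\|+C_1(1+Q_t),$$
where $C_1$ depends only on the game.

Since $\|\zeta\|\le M$, there is a game-dependent $C_2$ such that Lemma 3 applies to all these segments whenever $\|\xi_t\|\ge C_2(1+Q_t)$. In that case, convexity gives $N(\xi_{t+1})\le N(\xi_t)$. In the other case, $N(\xi_{t+1})\le2C_2(1+Q_t)+2M$. Induction from a sufficiently late stage yields
$$N(\xi_t)\le2C_2\max_{s\le t}Q_s+O(1).$$
As $e_t=\xi_t-Q_tg$, the upper bound follows.

Finally, $D_{KL}(x^\circ\|x_t)=O(|\hat x_t-x^\circ|^2)+O(|x_t-\hat x_t|)$, which gives the last assertion. ∎

### 3.5 The DTHBR paradigm revisited

The pseudocode in [12] halves $\eta$ whenever $t$ exceeds $8\ln n/(\eta^2\delta^2)$, where $\delta>0$ is the range of the payoffs. It keeps the payoff sum from the first stage. We consider the infinite sequence generated from a fixed initial rate.

**Corollary 2.** *If $x^\circ$ is not uniform on its support, then no play of DTHBR satisfies $f(x_t)\to0$. In any game where Player X has a unique optimal strategy $x^*$, the iterates at the ends of the phases converge to $x^*$, while*
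$$\limsup_{t\to\infty}D_{KL}(x^*\|x_t)=\ln\sum_i\sqrt{x_i^*}-\frac12H(x^*).\tag{12}$$

*Proof.* If $\kappa<\infty$, then $Q_t\ge\beta_t/2-\kappa$ immediately after each halving. Theorem 2(a) gives the first assertion.

If $X^*=\{x^*\}$, then $d(\theta)=D_{KL}(x^*\|q(\theta))$, which is convex in $\theta$. For each $\rho'>0$, inequality (8) holds throughout all sufficiently late phases, because the temperature is constant within a phase. At a halving, $d(\theta/2)\le(d(\theta)+d(0))/2$. Hence $d$ stays bounded along the play.

A phase at temperature $\beta$ lasts $\Theta(\beta^2)$ stages, so (8) forces $d\to0$ at the ends of the phases. Since $q(\theta/2)_i\propto\sqrt{q(\theta)_i}$, the first iterates of the phases converge to the strategy proportional to $\sqrt{x^*}$. Its divergence from $x^*$ is the right side of (12). By (8), the divergence within a late phase never exceeds the larger of $\rho'$ and its initial value. ∎

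This does not conflict with the constant-rate bound stated in [12]. The failure is caused by the changes of rate, and it is easy to repair. Let $\hat\beta_t$ be the DTHBR temperature, and use instead
$$\beta_1=\hat\beta_1,\qquad\beta_{t+1}=\min\Big\{\hat\beta_{t+1},\ \beta_t+\frac1{\ln(t+1)}\Big\}.$$
This temperature is nondecreasing and of order $\sqrt t$, and its increments tend to zero. Theorem 1 gives $x_t\to x^\circ$ in every game. Under Assumption 1, Theorem 3 gives $D_{KL}(x^\circ\|x_t)=O(1/t)$.

## 4 Examples

First, consider the two games simulated in [12], written before subtracting their values:
$$A_1=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad A_2=\begin{pmatrix}2&-1&-3\\-1&-2&2\\-2&0&1\end{pmatrix}.$$
In both games, the constraint in (3) reduces to $(Ay)_i-(Ay)_k=\lambda\ln(x_i^*/x_k^*)$. Solving for $y$ and imposing $y\ge0$ gives the following values.

| Game | $x^*$ | Speed limit $\kappa$ | Value of (12) |
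|---|---|---|---|
| $A_1$ | $(2,3)/5$ | $2/\ln(3/2)\approx4.93$ | $\approx0.0050$ |
| $A_2$ | $(9,1,14)/24$ | $7/(3\ln9+2\ln14)\approx0.590$ | $\approx0.050$ |

In either game, Theorem 2 shows that $\eta_t=c/t$ gives convergence to $x^*$ exactly when $c\ge1/\kappa$.

The order of magnitude of the rate does not determine the outcome. The following three schedules all have $\eta_t=\Theta(t^{-1/2})$.

- For $\beta_t=\sqrt t$, the backlog is bounded and $|x_t-x^*|=O(t^{-1/2})$.
- For $\beta_t=\lceil t^{1/4}\rceil^2$, the running maximum of the backlog is $\Theta(t^{1/4})$. Hence $\limsup t^{1/4}|x_t-x^*|$ is positive and finite.
- For DTHBR, $x_t$ does not converge.

Next, we show that Assumption 1 cannot be dropped from Theorem 2(b). Take
$$A=\begin{pmatrix}2&-2&0\\-1&1&0\\0&0&-1\end{pmatrix}.$$
Then $f(x)=-\max\{|2x_1-x_2|,x_3\}$, $X^*=\{(1/3,2/3,0)\}$ and $\kappa=3/\ln2>1$. The optimal strategy $y=(1/2,1/2,0)$ violates Assumption 1.

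Under pure best responses, the cumulative payoff vector always satisfies $z_1+2z_2=0$ and $z_1-z_2\in3\mathbb Z$. Suppose that the temperature stays at an integer $B$. Since $B\ln2$ is irrational, there is $c_B>0$ with $|2x_1-x_2|\ge c_B(x_1+x_2)$. Column 3 can then be played only if
$$\exp(z_3/B)\ge\frac{x_3}{x_1+x_2}\ge c_B.$$
Each use of column 3 lowers $z_3$ by one. So the number of uses on this plateau is bounded in terms of $B$, however long the plateau lasts.

Now alternate plateaus at integers $B_1<B_2<\cdots$ with ramps of slope one. At the end of plateau $k$, we have $|z_3|\le N_k$ for a number $N_k$ depending only on $B_1,\dots,B_k$. Choose $B_{k+1}>\max\{B_k,N_k\}$, and let plateau $k$ last at least $kB_{k+1}$ stages. Then $Q_t=0$ and $\beta_t=o(t)$, so (4) holds.

At the end of each ramp, however, $z_3/\beta\ge-2$. If $x_t$ converged to $x^\circ$, then $z_1/\beta$ and $z_2/\beta$ would be bounded. The third coordinate of $x_t$ would then stay away from zero at these times, a contradiction.

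## 5 Conclusion and Future Work

Against best responses, a schedule drives the learner's exploitability to zero in every finite zero-sum game exactly when it vanishes and is asymptotically constant over $1/\eta_t$ stages. For Hedge with nonincreasing vanishing rates, in a fixed game satisfying Assumption 1, a linear program gives the permitted speed of the temperature. Under the growth condition of Theorem 3, the backlog above that speed determines the error.

Three questions remain. When Assumption 1 fails, Theorem 1 still applies, but we do not have an exact condition for the individual game. For non-monotone schedules, we prove convergence to the set $X^*$ and do not decide when the iterates converge to a single point. Finally, the additive constants in Theorem 3 are not explicit. Known lower bounds for optimistic methods [4] suggest that the dependence of last-iterate rates on the game deserves separate study.
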